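# When Must an Admissible Empirical Bayes Rule Dominate the MLE?—A High-Dimensional Threshold at Half the Savings

Claude

*Autonomous unpublished manuscript*

Efron and Morris judged rules for estimating $k$ normal means of unit variance by the proportion of the Bayes savings lost under centered normal priors. We ask whether a small loss forces a rule to dominate the MLE. In general it does not, but it does if the rule is admissible for the empirical Bayes problem. The critical worst case loss for such rules is $\frac12-\sqrt{2/(\pi k)}+o(k^{-1/2})$. For $k\ge15$ we give an explicit sufficient value, below which the proportion lost at any fixed parameter point is at most twice the worst Bayesian proportion, apart from a term of order $k^{-1/2}$. The factor two cannot be reduced.

## 1. TWO WAYS OF MEASURING THE SAVINGS

This article concerns the step from the Bayes risk of a shrinkage rule back to its ordinary risk. We observe independent $x_i\sim N(\theta_i,1)$, $i=1,\dots,k$, $k\ge3$, and write $S=\|x\|^2$. A rule $\delta$ has risk $R(\theta,\delta)=E_\theta\|\delta-\theta\|^2/k$, which equals 1 for the MLE.

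If the $\theta_i$ are independent $N(0,A)$ and $B=1/(1+A)$, the Bayes rule $(1-B)x$ has Bayes risk $1-B$, a saving of $B$. Let $R(B,\delta)$ be the Bayes risk of $\delta$. Efron and Morris [6] introduced the relative savings loss

$$\mathrm{RSL}(B,\delta)=\frac{R(B,\delta)-(1-B)}{B}=\frac{E_B\|\delta-(1-B)x\|^2}{kB}.\tag{1.1}$$

For rules $\delta=(1-\hat B(S))x$ their Lemma 1 gives

$$\mathrm{RSL}(B,\delta)=E\left[\frac{\hat B(W/B)}{B}-1\right]^2,\qquad W\sim\chi^2_{k+2}.\tag{1.2}$$

We write

$$\epsilon(\delta)=\sup_{0<B\le1}\mathrm{RSL}(B,\delta).$$

The least possible value is $2/k$, attained by the James-Stein rule $\delta^1=(1-(k-2)/S)x$ [6, Theorems 1 and 2].

The same accounting can be done at a fixed $\theta$. The best constant multiple of $x$ saves $B_\theta=k/(k+\|\theta\|^2)$, so we define

$$\mathrm{RSL}(\theta,\delta)=\frac{R(\theta,\delta)-(1-B_\theta)}{B_\theta}.\tag{1.3}$$

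This is less than 1 exactly when $\delta$ beats the MLE at $\theta$.

For spherically symmetric rules $R(B,\delta)$ determines $R(\theta,\delta)$, and most of the calculations in [6] use only the former. Inequalities do not survive the inversion, as was remarked there. In fact a nearly minimax value of $\epsilon(\delta)$ is not enough.

*Theorem 1:* For every $\epsilon>2/k$ there is a rule with $\hat B(S)$ decreasing, $\epsilon(\delta)\le\epsilon$, and $R(\theta,\delta)>1$ for some $\theta$.

*Proof:* Let $\hat B(S)=(k-2)(1+a1_{\{S\le r^2\}})/S$ with $a=\sqrt\epsilon-\sqrt{2/k}$. By (1.2) and Minkowski's inequality, $\epsilon(\delta)\le\epsilon$ for every $r$. Take $\theta=(r,0,\dots,0)$ and $u=x-\theta$. Expanding the squared error gives

$$k[R(\theta,\delta)-R(\theta,\delta^1)]\ge-2a(k-2)E[1_{\{S\le r^2\}}\,x\cdot u/S].$$

As $r\to\infty$, $r$ times the last expectation tends to $E[u_1;u_1<0]<0$. (The integrand is at most $r\|u\|/\|x\|$ in absolute value, and this is bounded in $L^{3/2}$ because $E_\theta(1/S)=O(r^{-2})$.) The risk therefore rises by at least a constant times $1/r$, while $\delta^1$ saves only $O(r^{-2})$. ∎

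Call a rule *EB admissible* if no rule has an $\mathrm{RSL}(B,\cdot)$ as small for all $B$ and smaller for some $B$. An empirical Bayesian has no reason to use any other kind. Must an EB admissible rule with small $\epsilon(\delta)$ dominate the MLE?

We show in Section 4 that it must, provided

$$\epsilon(\delta)\le\epsilon_k\equiv\frac12-\frac{1+\sqrt2}{\sqrt{\pi k}}.\tag{1.4}$$

This condition can be met when $k\ge15$. It also gives $\mathrm{RSL}(\theta,\delta)\le(\sqrt{2\epsilon(\delta)}+4/\sqrt k)^2$ for all $\theta$. Section 5 shows that the factor 2 is sharp, and Section 6 finds the critical value of $\epsilon(\delta)$ to second order.

There is a large literature on Bayes rules that dominate the MLE. Strawderman [14] used Baranchik's condition [2] that $S\hat B(S)$ be nondecreasing and at most $2(k-2)$. Stein [13] showed that it is enough for the square root of the marginal density to be superharmonic. Faith [7], Fourdrinier, Strawderman and Wells [8, 9], and Maruyama and Matsuda [11] obtain dominance from the shape of the prior on $B$ or from its Laplace transform. The weaker property $\epsilon(\delta)\le1$ is the "ensemble minimaxity" of [4, 10], studied there for unequal variances. We know of no earlier result that deduces dominance from the size of the Bayes risk. Our proof ends by verifying Stein's condition, but it assumes nothing about the shape of the prior, which may be discrete or have gaps.

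## 2. THE ADMISSIBLE EMPIRICAL BAYES RULES

For a probability measure $\nu$ on $[0,1]$, let $\nu_S(dB)\propto e^{-BS/2}\nu(dB)$. Let $\hat B(S)$ and $V(S)$ be the mean and variance of $\nu_S$, and put

$$\delta_\nu=(1-\hat B(S))x.\tag{2.1}$$

The Bayes rule for any prior $h(dB)$ with a finite marginal density, proper or not, is of this form with $\nu\propto B^{k/2}h(dB)$. The next lemma is a complete class result of the familiar kind [3, 12], and its last assertion is in footnote 1 of [6].

*Lemma 1:* For every rule $\delta$ there is an EB admissible rule $\delta_\nu$ with $\mathrm{RSL}(B,\delta_\nu)\le\mathrm{RSL}(B,\delta)$ for all $B$. Every EB admissible rule equals some $\delta_\nu$ almost everywhere, and is admissible in the ordinary sense.

*Proof:* Let $F$ be a finite set of values of $B$ at which $\mathrm{RSL}(B,\delta)$ is finite, and let $r$ be the vector of these losses. The vectors lying above the loss vector of some rule form a convex set. Take the largest $a\ge0$ for which $r-a\mathbf 1$ is in its closure, and let $w\ge0$ be normal to a supporting hyperplane there.

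Choose rules $\delta_n$ whose losses have upper limits at most $r-a\mathbf 1$. They form a minimizing sequence for $\sum_Fw_B\mathrm{RSL}(B,\cdot)$. By (1.1) this sum is a constant plus a weighted squared $L^2$ distance from the Bayes rule $\delta_\nu$ for the prior with masses $w_B/B$. So a subsequence converges to $\delta_\nu$ almost everywhere, and by Fatou's lemma $\delta_\nu$ is as good as $\delta$ on $F$.

By (1.2) and bounded convergence, $\mathrm{RSL}(B,\delta_\nu)$ is continuous in $B$ and weakly continuous in $\nu$. The measures $\nu$ form a compact set, so those for which $\delta_\nu$ is as good as $\delta$ at every $B$ form a nonempty compact set. Minimize $\int_0^1B^2\,\mathrm{RSL}(B,\delta_\nu)\,dB$ over it. The minimizer is EB admissible, since any improvement on it could itself be matched by a rule (2.1), which would have a smaller integral.

Finally, if a rule is as good as an EB admissible rule at every $B$, the two agree almost everywhere. Otherwise their average would be strictly better. This proves both remaining assertions. ∎

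Now put $s=S/k$, and let $\mu$ and $\sigma^2$ be the mean and variance of

$$Y=sB-1,\qquad B\sim\nu_S.\tag{2.2}$$

Define $\Lambda(S)=\mu^2+2\sigma^2$. Since $\hat B'=-V/2$, Stein's unbiased estimate of risk [13] gives

$$1-R(\theta,\delta_\nu)=E_\theta U(S),\qquad U(S)=2\hat B-s(\hat B^2+2V)=\frac{1-\Lambda(S)}{s}.\tag{2.3}$$

It is enough to control $\Lambda$ for $S\ge k$.

*Lemma 2:* Suppose $\delta_\nu$ is not the MLE and $\lambda\equiv\sup_{S\ge k}\Lambda(S)\le1$. Then $R(\theta,\delta_\nu)<1$ for all $\theta$. If $k\ge8$, then also

$$\mathrm{RSL}(\theta,\delta_\nu)\le\lambda+2\sqrt{\lambda/k}.$$

*Proof:* Let $Z=1-B$ and $H(S)=2EZ^2-(EZ)^2=(1-\hat B)^2+2V$, with expectations under $\nu_S$. Then

$$H'(S)=\mathrm{cov}(Z^2,Z)-EZ\cdot\mathrm{var}\,Z=E[Z(Z-EZ)^2]\ge0.$$

Hence $H(S)\le H(k)=\Lambda(k)\le\lambda$ for $S\le k$, and in that range

$$U=1-H+(1-s)(\hat B^2+2V)\ge1-\lambda+(1-s)\hat B^2,\qquad\hat B\ge1-\sqrt\lambda.\tag{2.4}$$

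Since $\hat B>0$, $U$ is positive for $S<k$. It is nonnegative for $S\ge k$ by (2.3). This proves the first assertion.

The line $\ell(s)=B_\theta(2-B_\theta s)$ lies below $1/s$, lies below $2-s$ for $s\le1$, and has $E_\theta\ell(s)=B_\theta$. So (2.3) and (2.4) give, for all $s$,

$$U\ge(1-\lambda)\ell(s)-2\sqrt\lambda\,(1-s)_+.$$

With $\gamma=\sqrt{k/2}\ge2$, the noncentral chi-square Laplace transform gives

$$E_\theta(1-s)_+\le\frac{E_\theta e^{\gamma(1-s)}}{e\gamma}=\frac{e^{\gamma}(1+1/\gamma)^{-\gamma^2}}{e\gamma}\exp\left(-\frac{\gamma^2}{\gamma+1}\frac{\|\theta\|^2}{k}\right)\le\frac{e^{-\|\theta\|^2/k}}{\gamma\sqrt e}\le\frac{B_\theta}{\sqrt k}.$$

Taking expectations completes the proof. ∎

## 3. A COMPARISON WITH TWO POINT PRIORS

The difficulty is that $\Lambda$ involves the derivative of $\hat B$, while (1.2) involves only an average of its values. We need to know that a Bayes rule which is steep at one point must go on to change by a definite amount. The extreme case is a two point prior.

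*Lemma 3:* Let $Y$ be bounded, with mean $\mu$ and variance $\sigma^2$, and let $M(t)=EYe^{tY}/Ee^{tY}$. For $t\ge0$,

$$M(t)^2+M(-t)^2\ \ge\ \mu^2+2[M(t)-\mu][\mu-M(-t)]\ \ge\ \mu^2+2\sigma^2\tanh^2(\sigma t).\tag{3.1}$$

*Proof:* The first two members differ by $[M(t)+M(-t)-\mu]^2$. It remains to bound the product of the two brackets, and for this we may assume $\mu=0$ and $\sigma>0$.

Let $m_2,m_3,m_4$ be the central moments of the tilted distribution. Then $M'=m_2$, $m_2'=m_3$ and $m_3'=m_4-3m_2^2$. Pearson's inequality $m_2m_4\ge m_3^2+m_2^3$ gives

$$\frac{d^2m_2}{dM^2}=\frac{m_2(m_4-3m_2^2)-m_3^2}{m_2^3}\ge-2.$$

(This is a case of a known convexity property of exponential families; see [1], where it is traced to Karlin.) Thus $m_2+M^2$, as a function of $M$, lies above its tangent at $M=0$. That is,

$$M'\ge(u-M)(M+v)$$

for some $u,v>0$ with $uv=\sigma^2$. Put $d=u+v$. The solution of the corresponding equation which vanishes at 0 is

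$$M_0(t)=\frac{uv(e^{dt}-1)}{ve^{dt}+u},$$

the tilted mean of a distribution on $\{-v,u\}$. The difference $M-M_0$ vanishes at 0 and satisfies $(M-M_0)'\ge(u-v-M-M_0)(M-M_0)$. An integrating factor shows that it is nonnegative for $t>0$ and nonpositive for $t<0$. Therefore

$$-M(t)M(-t)\ge-M_0(t)M_0(-t)=\frac{\sigma^2q^2}{1+q^2},\qquad q=\frac{2\sigma}{d}\sinh\frac{dt}{2}.$$

Since $d\ge2\sigma$, we have $q\ge\sinh(\sigma t)$, and (3.1) follows. ∎

This lets us bound the risk estimate at one data point by the Bayes risk under one prior.

*Lemma 4:* Let $c=1/\sqrt{\pi k}$. For every $\nu$ and every $S\ge k$,

$$\mathrm{RSL}(k/S,\delta_\nu)\ge\left(\tfrac12-c\right)\Lambda(S)-c\sqrt{2\Lambda(S)}.\tag{3.2}$$

*Proof:* Put $B_0=k/S$ and take $Y=B/B_0-1$ as in (2.2). The measure $\nu_{w/B_0}$ is $\nu_S$ tilted by $e^{(k-w)Y/2}$, so

$$\hat B(w/B_0)/B_0=1+M((k-w)/2).\tag{3.3}$$

Let $f$ be the density of $W$, equal to zero on the negative axis. Then (1.2) becomes

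$$\begin{aligned}\mathrm{RSL}(B_0,\delta_\nu)={}&\int_0^kf(k-u)\{M(u/2)^2+M(-u/2)^2\}\,du\\&+\int_0^\infty\{f(k+u)-f(k-u)\}M(-u/2)^2\,du.\end{aligned}\tag{3.4}$$

The mode of $f$ is $k$, and for $0<u<k$,

$$\log\frac{f(k+u)}{f(k-u)}=k\,\mathrm{artanh}(u/k)-u\ge0.\tag{3.5}$$

So the second integral in (3.4) is nonnegative. By Lemma 3 the expression in braces in the first is at least $\Lambda-2\sigma^2\mathrm{sech}^2(\sigma u/2)$. With $p=P(W\le k)$, the first integral is therefore at least

$$p\Lambda-4\sigma f(k)\ge p\Lambda-\sqrt{8\Lambda}\,f(k).\tag{3.6}$$

Stirling's inequality gives $f(k)\le c/2$. Also $p=P(\chi^2_k\le k)-2f(k)\ge\frac12-c$, because the median of a gamma distribution is below its mean [5]. ∎

## 4. FROM THE BAYES RISK TO THE ORDINARY RISK

*Theorem 2:* Let $\delta$ be EB admissible, or more generally any rule (2.1), and suppose $\epsilon(\delta)\le\epsilon_k$ as in (1.4). Then $R(\theta,\delta)<1$ for all $\theta$, and

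$$\epsilon(\delta)\le\sup_\theta\mathrm{RSL}(\theta,\delta)\le\left(\sqrt{2\epsilon(\delta)}+\frac4{\sqrt k}\right)^2.\tag{4.1}$$

*Proof:* By Lemma 1 we may take $\delta=\delta_\nu$. The hypothesis requires $\epsilon_k\ge0$, hence $k\ge8$, and it excludes the MLE. If $\Lambda(S)>1$ for some $S\ge k$, the right side of (3.2) would exceed $\Lambda\epsilon_k\ge\epsilon_k$. So $\lambda\le1$, and Lemma 2 gives dominance.

Using $\Lambda\le\sqrt\Lambda$ in (3.2),

$$\Lambda\le2\epsilon(\delta)+2(1+\sqrt2)c\sqrt\Lambda.$$

Hence $\sqrt\lambda\le\sqrt{2\epsilon(\delta)}+3/\sqrt k$. By Lemma 2, $\mathrm{RSL}(\theta,\delta)\le(\sqrt\lambda+1/\sqrt k)^2$, which gives the upper bound.

Let $\rho=\sup_\theta\mathrm{RSL}(\theta,\delta)\le1$. For any prior on $\theta$ with $E\|\theta\|^2=kA$, Jensen's inequality gives

$$1-ER(\theta,\delta)\ge(1-\rho)EB_\theta\ge\frac{1-\rho}{1+A}.\tag{4.2}$$

Applied to normal priors this is the lower bound. ∎

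Formula (4.2) does not require normality or independence of the $\theta_i$. Under the hypotheses of Theorem 2, a calculation made with normal priors alone thus bounds the wide-sense savings loss of [6, Section 9] for every prior with a second moment.

Since $2/k\le\epsilon_k$ exactly when $k\ge15$, we have:

*Corollary 1:* If $k\ge15$, every EB admissible rule that attains the minimax value $\epsilon(\delta)=2/k$ dominates the MLE, and has $\mathrm{RSL}(\theta,\delta)\le36/k$ for all $\theta$.

Combining Theorem 2 with Lemma 1 gives:

*Corollary 2:* Let $\delta$ be any rule whatever with $\epsilon(\delta)\le\epsilon_k$. There is a rule which dominates the MLE, is admissible in both senses, and has Bayes risk no larger than that of $\delta$ at every $B$.

Efron and Morris secured dominance by truncating a Bayes rule, which in general sacrifices admissibility. Corollary 2 says that, within the range (1.4), dominance and admissibility can be had together at no cost in Bayes risk.

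## 5. PRIORS WITH A GAP

Lemma 3 suggests that the worst rules come from priors which look locally like two point distributions. We obtain such a prior by cutting an interval out of $dB/B$.

*Theorem 3:* Fix $0<\eta<1$. For all large $k$ there is an EB admissible rule with

$$\epsilon(\delta)\le\eta^2-\frac{2\eta}{\sqrt{\pi k}}+o(k^{-1/2})\tag{5.1}$$

and $\mathrm{RSL}(\theta,\delta)>2\eta^2$ for some $\theta$.

*Proof:* Let $0<B_0\le\frac14$ and put

$$S_0=k/B_0,\qquad d=\eta\sqrt{\pi/k},\qquad a=1+d-\eta,\qquad b=1+d+\eta.$$

Let $J_1=[bB_0,1]$ and $J_2=(0,aB_0]$. Take $h(dB)=c_j\,dB/B$ on $J_j$, with the $c_j$ chosen so that each interval has posterior probability $\frac12$ at $S=S_0$. The resulting rule $\delta$ is the essentially unique minimizer of $\int\mathrm{RSL}(B,\cdot)\,B\,h(dB)$, and the minimum is finite. So $\delta$ is EB admissible.

*The ordinary risk.* Fix $k$, take $\|\theta\|^2=S_0$, and let $B_0\to0$. By (2.3),

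$$\mathrm{RSL}(\theta,\delta)=1-E_\theta\frac{k+S_0}{S}+E_\theta\left[\frac{k+S_0}{S}\Lambda(S)\right].$$

We have $E_\theta(1/S)\le1/S_0$, since $\|x\|^{-2}$ is superharmonic for $k\ge4$. Also $S/S_0\to1$ in probability. As $S/S_0\to1$ and $B_0\to0$, the posterior distribution of $B/B_0$ converges, with its moments, to a continuous distribution with mass $\frac12$ on each of $(0,a]$ and $[b,\infty)$. Its variance exceeds $\eta^2$. By Fatou's lemma, $\mathrm{RSL}(\theta,\delta)>2\eta^2$ once $B_0$ is small enough.

It remains to prove (5.1) uniformly in $B_0$. The $O$ terms below are uniform in $B_0$ and $S$.

*The shape of the rule.* Let $q_j$ be the posterior probability of $J_j$, and $\hat B_j$ the posterior mean given $J_j$. Let $P_j$ be the point of $J_j$ nearest $k/S$. On $J_j$ the posterior density is proportional to $B^{k/2-1}e^{-BS/2}$. An integration by parts, whose boundary terms have the favorable sign, gives

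$$E[(B-P_j)(B-k/S)\mid S,J_j]\le2\hat B_j/S.$$

The integrand equals $(B-P_j)^2+|B-P_j||P_j-k/S|$. Writing $\tau_j=s\hat B_j$ and $T_j=sP_j$, we get

$$(\tau_j-T_j)^2+|\tau_j-T_j||T_j-1|\le2\tau_j/k.\tag{5.2}$$

In particular $|\tau_j-T_j|\le2/k+\sqrt{2T_j/k}$.

Put $y=S/S_0$ and $T=\min(1,s)$. Then

$$T_2=\min(1,ay)\le T\le T_1=\min\{s,\max(1,by)\},$$

and

$$\frac{d}{dy}\log\frac{q_1}{q_2}=-\frac{k(\hat B_1-\hat B_2)}{2B_0}\le-k\eta.\tag{5.3}$$

So $q_2$ for $y\le1$, and $q_1$ for $y\ge1$, is at most $\min(\frac12,e^{-k\eta|y-1|})$. It follows that

- for $y\le1$: $\ T_1-T\le(\eta+d-|y-1|)_+$ and $q_2(T-T_2)\le\eta/2+O(1/k)$;
- for $y\ge1$: $\ T-T_2\le(\eta-(1-\eta)|y-1|)_+$ and $q_1(T_1-T)\le\eta/2+O(k^{-1/2})$.

Thus $q_1T_1+q_2T_2$ is bounded. By (5.2) and concavity of the square root, it is within $O(k^{-1/2})$ of $s\hat B$. Hence

$$|s\hat B-T|\le D(y)+O(k^{-1/2}),\qquad D(y)=\max\{\eta/2,\ \eta-(1-\eta)|y-1|\}.\tag{5.4}$$

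Now let $B=rB_0$ vary with $k$, and write $r=1+z\sqrt{2/k}$. In (1.2) we have $y=W/(kr)$ and $\hat B/B=s\hat B\cdot k/W$. By passing to subsequences it suffices to consider two cases.

*If $|z|\to\infty$:* Truncating $k/S$ at 1 brings it closer to $B$, so

$$E(Tk/W-1)^2\le E(k/W-1)^2=2/(k-2).$$

By (5.4) and Minkowski's inequality,

$$\mathrm{RSL}(B,\delta)\le E[D(y)^2(k/W)^2]+O(k^{-1/2}).$$

Here $D\le\eta$, $E(k/W)^2=1+O(1/k)$, and $\sqrt k(\eta-D(y))\to\infty$ in probability. By Fatou's lemma, $\sqrt k\,[\mathrm{RSL}(B,\delta)-\eta^2]\to-\infty$.

*If $z$ converges:* Denote the limit also by $z$. For $y$ in a small fixed neighborhood of 1, $T_1=by$ and $T_2=ay$ are bounded away from 1. Then (5.2) gives $\hat B_1/B_0=b+O(1/k)$ and $\hat B_2/B_0=a+O(1/k)$. Integrating the equality in (5.3),

$$\hat B/B_0=1+d+\eta\xi+O(1/k),\qquad\xi=\tanh\frac{k\eta(1-y)}2=\tanh\frac{\eta(kr-W)}{2r}.$$

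Other values of $y$ have exponentially small probability, and $s\hat B$ is bounded. Therefore

$$\mathrm{RSL}(B,\delta)=r^{-2}E(1+d-r+\eta\xi)^2+O(1/k).$$

Let $\phi$ be the standard normal density and $I(z)=\int_0^z\phi$. The central limit theorem gives $E\xi\to2I(z)$. Since $\sqrt{2k}f(kr+u)\to\phi(z)$ boundedly for each $u$, we also have $1-E\xi^2\sim(2/\eta)\phi(z)\sqrt{2/k}$. Substituting,

$$\mathrm{RSL}(B,\delta)=\eta^2+2\eta\sqrt{2/k}\,g(z)+o(k^{-1/2}),$$

where

$$g(z)=\eta\left(\frac{I(z)}{\phi(0)}-z\right)-2zI(z)-\phi(z).$$

Its derivative is $g'(z)=-\eta(1-e^{-z^2/2})-2I(z)-z\phi(z)$. This is negative for $z>0$. It is positive for $z<0$, because

$$2|I(z)|=P(\chi^2_1\le z^2)\ge P(\chi^2_2\le z^2)=1-e^{-z^2/2}.$$

So $g\le g(0)=-1/\sqrt{2\pi}$, which proves (5.1). ∎

Taking $\eta<1/\sqrt2$ shows that the factor 2 in (4.1) cannot be replaced by any smaller constant.

## 6. THE CRITICAL SAVINGS LOSS

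Let $\epsilon_k^*$ be the infimum of $\epsilon(\delta)$ over the EB admissible rules that fail to dominate the MLE. Theorem 2 shows that $\epsilon_k^*\ge\epsilon_k$. The second integral in (3.4), which we discarded, supplies the exact correction term.

*Theorem 4:* As $k\to\infty$,

$$\epsilon_k^*=\frac12-\sqrt{\frac2{\pi k}}+o(k^{-1/2}).$$

*Proof:* The upper bound is Theorem 3 with $\eta=1/\sqrt2$.

For the lower bound, consider for each $k$ a rule $\delta_\nu$ which fails to dominate the MLE and has $\epsilon(\delta_\nu)\le\frac12$. By Lemma 2 there is an $S\ge k$ with $\Lambda(S)>1$, and by Lemma 4, $\Lambda(S)=1+O(k^{-1/2})$. Use the notation of Lemma 4 at this $S$, and put

$$t=k^{1/4},\qquad\alpha=M(-t),\qquad\beta=M(t).$$

Since $M$ is nondecreasing, $\alpha\le\mu\le\beta$.

We first show that $\beta\le1/\sqrt2+o(1)$. Let $r=1+k^{-1/3}$. If $rB_0>1$, then $\beta\le1/B_0-1\le k^{-1/3}$. Otherwise (1.2) and (3.3) give

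$$\frac12\ge\mathrm{RSL}(rB_0,\delta_\nu)\ge P\{W\le r(k-2t)\}\left(\frac{1+\beta}r-1\right)_+^2,$$

and the probability tends to 1.

Next, since $\sigma\,\mathrm{sech}(\sigma t)\le1/t$, Lemma 3 gives

$$\alpha^2+\beta^2\ge\mu^2+2(\beta-\mu)(\mu-\alpha)\ge1-2/t^2.$$

If $\alpha\ge0$, the middle member is at most $\beta^2\le\frac12+o(1)$, which is impossible for large $k$. So $\alpha<0$. Either $\beta^2\le\alpha^2$ or $\beta^2\le\frac12+o(1)$, and in both cases $\alpha^2\ge\frac12-o(1)$. Hence $M(-u/2)^2\ge\frac12-o(1)$ for all $u\ge2t$.

The weight $f(k+u)-f(k-u)$ in (3.4) has total mass $1-2p\le2c$. By (3.5) its mass on $u\le2t$ is $O(f(k)t^4/k^2)=o(k^{-1/2})$. So the second integral in (3.4) is at least $\frac12-p-o(k^{-1/2})$. By (3.6) the first is at least $p-\sqrt2\,c-o(k^{-1/2})$. Adding the two,

$$\epsilon(\delta_\nu)\ge\tfrac12-\sqrt2\,c-o(k^{-1/2}).\qquad∎$$

*Note 1:* For large $k$, then, an EB admissible rule that always keeps 51 percent of the Bayes savings must dominate the MLE, while one that always keeps 50 percent need not.

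*Note 2:* The factor 2 is already visible in the James-Stein rule, although that rule is not of the form (2.1). It has $\mathrm{RSL}(B,\delta^1)=2/k$, while

$$\mathrm{RSL}(\theta,\delta^1)=1-(1-2/k)^2E_\theta[(k+\|\theta\|^2)/S]$$

has supremum $4/k-4/k^2$.

*Note 3:* The failures exhibited in Theorem 3 occur at large $\|\theta\|$, where both the available savings and the excess risk are small in absolute terms.

*Note 4:* We do not know whether EB admissible rules with $\epsilon(\delta)=2/k$ must dominate the MLE when $3\le k\le14$. All of our results assume equal known variances and squared error loss.
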